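# Exact Optimization of Graph Total Variation with a Near-Linear Number of Forest Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forest preconditioners give proximal algorithms for graph total variation a good linear rate once the active set has been identified. Ye, Möllenhoff, Wu and Cremers left open which metrics identify it quickly. We settle the worst-case form of this question up to a logarithmic factor. We give a reconditioning rule that finds the *exact* solution of total variation denoising on a graph with $m$ edges after $O(m\log m)$ solves on forests. The bound holds for all real data, weights and starting points, and needs no strict complementarity. It rests on a contraction rate that depends only on the number of edges misidentified at the current scale. Conversely, on unweighted planar graphs, proximal gradient, FISTA and PDHG can need $\Omega(m)$ iterations, even if the forests are chosen with knowledge of the solution. For data terms with condition number $\kappa$, the upper bound becomes $O(\kappa m\log(\kappa m))$.

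## 1 Introduction

A proximal algorithm for a polyhedral problem has to find the optimal face and then converge on it. For graph total variation, Ye et al. [1] showed how to precondition the second task: a partition into forests adapted to the active set gives a local rate governed by the number of forests. They observed gains well before the local regime, and left the choice of metric for fast identification open.

Two difficulties stand in the way of an answer.

**(i)** The usual identification bounds depend on a complementarity margin. Even on a fixed graph, this margin can be arbitrarily small or zero.

**(ii)** One can instead try to settle the edges one by one. If each edge costs a full run of a linearly convergent method, the resulting bound is a polynomial of high degree.

We address (i) by keeping the iterates optimal on their own faces, with the inactive edges forming a forest. We address (ii) by showing that halving the error then costs only as much as the number of edges that are wrong *at the present scale*. Each edge is wrong at only logarithmically many scales.

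Let $(\mathcal V,\mathcal E,\omega)$ be a connected graph with $n$ vertices, $m\ge2$ oriented edges and positive weights. Put $(\nabla u)_e=u_i-u_j$ for $e=(i,j)$, and $K=\operatorname{diag}(\omega)\nabla$. We consider the problem and its dual

$$\min_u\ G(u)+\|Ku\|_1,\qquad\qquad \min_{\|p\|_\infty\le1}\ G^*(-K^\top p).\tag{1}$$

As in [1], $G$ is closed and convex, and $G^*$ is $C^2$ with $l_{G^*}I\preceq\nabla^2G^*\preceq L_{G^*}I$. We set $\kappa=L_{G^*}/l_{G^*}$. The main example is the fused Lasso $G(u)=\frac12\|u-f\|^2$, for which $\kappa=1$. Our method uses two operations.

**(1) Forest solve.** Minimize the dual objective over the variables of a forest $F$, with the others fixed. This is problem (1) on $F$, with a linear term added to $G$. For the fused Lasso it is one block of the proximal gradient (PG) step of [1], with metric $K_FK_F^\top$ and unit step size. It then takes $O(n\log n)$ operations by message passing [3].

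**(2) Rerouting.** Replace $p$ by a feasible point with the same $K^\top p$. This changes neither the objective nor the primal iterate.

Theorem 6 is the upper bound on the number of forest solves, and Theorem 8 is the lower bound.

### 1.1 Related work on identification

Forest preconditioners for (1) were developed in [2] and made adaptive in [1]. The identification bounds of [4, 5] assume non-degeneracy and depend on the margin. So do those of [6], which also studies forest-structured blocks. Fixed decompositions have global linear rates [7, 8], but these do not give exact termination.

The closest result is due to Fujishige, Kitahara and Végh [9]. In the tradition of Wolfe [10], they alternate first-order steps with minimization over faces and obtain data-independent bounds for networks. For an incidence matrix with nonnegativity constraints, their Theorem 4.1 gives $O(mn^2\|\nabla\|^2\log m)$ gradient steps and $O(m^2n^2\|\nabla\|^2\log m)$ least-squares solves. They expect their arguments to extend to box constraints, which (1) requires. We keep their alternation and their use of proximity between iterates. Our method covers both kinds of constraint with $O(m\log m)$ solves in total.

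Outside proximal methods, parametric max-flow solves the fused Lasso in $O(mn\log(n^2/m))$ operations [11, 12]. Flow algorithms whose cost depends on the bit length run in almost-linear or near-linear time [13, 14]. We do not improve these running times. Our subject is the complexity of forest-based methods.

Several ingredients are classical. We use wide augmenting paths [15], variable fixing [16], Orlin's device of charging each object for logarithmically many scales [17], and a chain construction for the lower bound [19]. The main new step is Theorem 3.

## 2 Convergence analysis before identification

Rescaling $u$, we may assume $l_{G^*}=1$. We work with flows $x_e=\omega_ep_e$ and the divergence $B=\nabla^\top$, and write

$$J(x)=G^*(-Bx),\qquad u(x)=\nabla G^*(-Bx),\qquad \Gamma(x)=J(x)-\min J .$$

The minimum is over feasible flows, those with $|x_e|\le\omega_e$. With $u=u(x)$, the Hessian bounds give

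$$\langle u,Bd\rangle-\tfrac\kappa2\|Bd\|^2\ \le\ J(x)-J(x+d)\ \le\ \langle u,Bd\rangle-\tfrac12\|Bd\|^2.\tag{2}$$

Applying (2) at a minimizer $x^*$ yields, for feasible $x$,

$$\|B(x-x^*)\|^2\le2\Gamma(x).\tag{3}$$

An edge $e=(i,j)$ has two arcs, with residual capacities $r_{ij}=\omega_e-x_e$ and $r_{ji}=\omega_e+x_e$. It is *active* if one of them is zero. The active and inactive sets are $\mathcal A(x)$ and $\mathcal I(x)$. A feasible $x$ is optimal exactly when $r_{ij}>0$ implies $u_i\le u_j$, that is, when

$$\eta(x):=\max_{\text{arcs }(i,j)}\min\{r_{ij},\,u_i-u_j\}$$

is zero. We call an arc *steep* if $u_i-u_j>4\kappa mn\,\eta(x)$.

**Lemma 1.** *Let $x$ be feasible and not optimal. Then $\eta(x)\le2\sqrt{\kappa\Gamma(x)}$. A steep arc is saturated in every minimizer, and the forest solve on its edge alone saturates it.*

*Proof.* The proof is given in the supplementary material. ∎

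A saturated steep arc can therefore be *frozen*: we fix its flow and delete its edge. This adds a linear term to $G$ and preserves the minimizers. All notions below refer to the remaining edges, while $m$ and $n$ keep their original values.

We also use flow decomposition [20, §3.5]. Every $d\in\mathbb R^{\mathcal E}$ is a sum of flows on simple paths and cycles, all crossing each edge in the direction of $d$. The paths start where $Bd>0$ and end where $Bd<0$. If $x$ and $x+d$ are feasible, dropping some of the summands preserves feasibility and increases no $|(Bd)_i|$. If there are no cycles, and in particular if $d$ is supported on a forest, then

$$\|d\|_\infty\le\tfrac12\|Bd\|_1.\tag{4}$$

**Definition 2.** A feasible $x$ is *basic* if $\mathcal I(x)$ is a forest and $u(x)$ is constant on each component of $(\mathcal V,\mathcal I(x))$. We call these components *plateaus*.

For basic $x$ and $\delta>0$, let $M^-(a,\delta)$ be the largest amount that can be gathered at the vertex $a$ along the tree of its plateau, within the residual capacities, when each vertex of the plateau (including $a$) contributes at most $\delta$. Let $M^+(b,\delta)$ be the largest amount that can be distributed from $b$ in the same way.

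A *route* is a tuple $(a,b,\delta,\tau)$ with $\delta,\tau>0$ such that

- $u_a-u_b\ge\delta$,
- $\tau\le M^-(a,\delta)$ and $\tau\le M^+(b,\delta)$,
- some path from $a$ to $b$ has all residual capacities at least $\tau$.

Its *value* is $\delta\tau$.

**Theorem 3.** *Let $x$ be basic, not optimal and without steep arcs, and let $x^*$ be any minimizer. Put $\Gamma=\Gamma(x)$ and $R_1=16\kappa^{3/2}m^2n^2$. Call $e\in\mathcal A(x)$ critical if*

$$|x_e-x_e^*|>\sqrt\Gamma/R_1,\tag{5}$$

*and let $c$ be the number of critical edges. Then $c\ge1$, and there is a route of value $\Gamma/(14c)$.*

*Proof.* (i) We first discard the non-critical active edges. Let $Q(d)=\langle u,Bd\rangle-\frac12\|Bd\|^2$. By (2), $Q(x^*-x)\ge\Gamma$.

Decompose $x^*-x$ and drop all paths and cycles that use a non-critical active edge. The dropped paths carry at most $m\sqrt\Gamma/R_1$ in total. There are no steep arcs, so by Lemma 1 the values of $u$ at the ends of a path differ by at most

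$$4\kappa mn^2\eta\le8\kappa^{3/2}mn^2\sqrt\Gamma .$$

The linear term of $Q$ thus loses at most $\Gamma/2$, and $\|Bd\|$ does not grow.

Let $\hat d$ maximize $Q$ over all $d$ supported on inactive and critical edges with $x+d$ feasible. We have shown that $Q(\hat d)\ge\Gamma/2$. We may assume that $\hat d$ decomposes into paths $\pi$ only, with amounts $\tau_\pi>0$.

The flow on any of their arcs can be reduced. Optimality of $\hat d$ therefore implies that $u-B\hat d$ is non-increasing along each path. Hence the *drop* of a path $\pi$ from $s$ to $t$ satisfies

$$\delta_\pi:=u_s-u_t\ \ge\ |(B\hat d)_s|+|(B\hat d)_t|\ >0.\tag{6}$$

Moreover,

$$\sum_\pi\tau_\pi\delta_\pi=\langle u,B\hat d\rangle\ge\Gamma/2.\tag{7}$$

Since $u$ is constant on plateaus, (6) forces every path to use a critical edge. In particular $c\ge1$.

(ii) We show that the paths share $O(c)$ resources. The *entry* of a path is the tail of its first critical arc, its *exit* is the head of its last one, and its *middle* is the part between them. All paths cross a given edge in the same direction, so there are at most $c$ entries and $c$ exits.

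Call the endpoints of critical edges *terminals*. In each plateau, take the smallest subtree containing its terminals, and cut it into segments at the terminals and branch vertices. All leaves of this subtree are terminals, so $k\ge1$ terminals give fewer than $2k$ segments. Count each critical edge as a further segment. There are then at most $5c$ segments, and every middle is a union of whole segments.

The *resources* of a path are its entry, its exit and the segments of its middle. A vertex serving in both roles counts as two resources. There are at most $7c$ resources altogether.

(iii) We select a path whose resources are all heavily used. Put $\lambda=\Gamma/(14c)$. For a resource $o$, let $\Phi(o,\delta)$ be the total amount of the paths that have resource $o$ and drop at most $\delta$. Call a path $\pi$ *light at* its resource $o$ if $\delta_\pi\Phi(o,\delta_\pi)<\lambda$.

If $\pi'$ has the largest drop among the paths light at $o$, then

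$$\sum_{\pi\text{ light at }o}\tau_\pi\delta_\pi\le\delta_{\pi'}\Phi(o,\delta_{\pi'})<\lambda .$$

The paths that are light somewhere thus contribute less than $7c\lambda=\Gamma/2$ to (7). So some path $\pi$ is light nowhere. Let $a$ and $b$ be its entry and exit, and put $\delta=\delta_\pi$ and $\tau=\lambda/\delta$. Then $\Phi(o,\delta)\ge\tau$ for each resource $o$ of $\pi$.

(iv) We check that $(a,b,\delta,\tau)$ is a route. Outside its middle, $\pi$ uses only inactive edges, so $u_a-u_b=\delta$. Each arc of the middle carries at least $\tau$ in $\hat d$, and so has residual capacity at least $\tau$.

The paths with entry $a$ and drop at most $\delta$ start in the plateau of $a$ and follow its tree to $a$. Together they respect the residual capacities and carry at least $\tau$. By (6), each of their starting vertices emits at most $\delta$ in total. Thus $M^-(a,\delta)\ge\tau$. Symmetrically, $M^+(b,\delta)\ge\tau$. ∎

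## 3 Combinatorial reconditioning

The path of a route may cross the two plateaus many times, so the edges involved need not form a forest. A rerouting removes this obstacle.

**Lemma 4.** *Let $x$ be basic and let $(a,b,\delta,\tau)$ be a route. One rerouting followed by one forest solve gives a point $y$ with*

$$J(y)\le J(x)-\frac{2\delta\tau}{9\kappa}.$$

*Proof.* Let $P$ be a simple path for the route. Let $g$ be the flow that gathers $\tau$ at $a$, sends it along $P$ and distributes it from $b$, as in Definition 2. The two plateaus are distinct, so $\langle u,Bg\rangle\ge\delta\tau$ and $\|Bg\|^2\le2\delta\tau$.

Root the two plateaus at $a$ and $b$. Let $F$ consist of $P$ and the parent edges of those of their vertices that are not on $P$. Then $F$ is a tree.

We define a circulation $z$ as follows.

- For each contributing vertex $s$, let $s'$ be the first vertex of $P$ on the tree path from $s$ to $a$. Send the contribution of $s$ from $s'$ to $a$ in the tree, and back to $s'$ along $P$.
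- For each receiving vertex $t$, let $t'$ be the last vertex of $P$ on the tree path from $b$ to $t$. Send the share of $t$ from $t'$ to $b$ along $P$, and back to $t'$ in the tree.

By construction, $g-z$ is supported on $F$. In both $g$ and $z$, the tree parts load each arc with at most its residual capacity, and the parts along $P$ add at most $2\tau$. So with $\theta=1/(3\kappa)$, both $x+\theta z$ and $x+\theta g$ are feasible.

Reroute to $x+\theta z$ and solve on $F$. The point $x+\theta g$ is a candidate in this solve. By (2), the decrease is at least $\theta\delta\tau-\kappa\theta^2\delta\tau=2\delta\tau/(9\kappa)$. ∎

Next we return to a basic point without moving far. Let $x$ be basic, and let $y$ be feasible with $J(y)\le J(x)$. The function

$$\phi(y)=\sum_{e\in\mathcal A(x)}|y_e-x_e|$$

is affine on the feasible box. Define $\operatorname{Stab}(x,y)$ by three steps.

1. Remove the cycles of a flow decomposition of $y-x$.
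2. While $\mathcal I(y)$ contains a cycle, push flow around it in a direction that does not increase $\phi$, until one of its edges becomes active.
3. Solve on the forest $\mathcal I(y)$.

The first two steps form a rerouting.

**Lemma 5.** *The point $x^+=\operatorname{Stab}(x,y)$ is basic, satisfies $J(x^+)\le J(y)$, and*

$$\|x^+-x\|_\infty\le3m\sqrt{n\Gamma(x)}.$$

*Proof.* Each push shrinks $\mathcal I(y)$, so step 2 ends. An edge that is inactive after step 3 belongs to the forest of that step, and optimality of the solve makes $u$ equal at its ends. Hence $x^+$ is basic. None of the steps increases $J$.

Put $D=\sqrt{8n\Gamma(x)}$. By (3), any two feasible points with objective at most $J(x)$ have divergences within $\ell_1$-distance $D$. After step 1, (4) gives $\phi(y)\le mD/2$, and step 2 preserves this bound.

After step 2, the restriction of $y-x$ to the forest $\mathcal I(x)$ has divergence of $\ell_1$-norm at most $D+2\phi(y)$. By (4) and the bound on $\phi$, we get $\|y-x\|_\infty\le(m+1)D/2$. Step 3 changes each coordinate by at most $D/2$, again by (4). The total is at most $mD$. ∎

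**Algorithm.** Start from any feasible point. Push flow around inactive cycles until none remains, and solve on the inactive forest. This gives a basic $x$. While $\eta=\eta(x)>0$, perform one of the following iterations.

- *Screening iteration*, if there is a steep arc. If the arc is not saturated, obtain $y$ by solving on its edge and set $x\leftarrow\operatorname{Stab}(x,y)$. Then freeze the arc.
- *Main iteration*, otherwise. Take a route of largest value among those with
$$\delta\in\{2^i\eta:\ i\in\mathbb Z,\ |i|\le\log_2(16\kappa mn^2)\}.\tag{8}$$
Obtain $y$ from Lemma 4 and set $x\leftarrow\operatorname{Stab}(x,y)$.

In a screening iteration the steep edge is active both before and after its solve. Thus $\operatorname{Stab}$ only solves on $\mathcal I(x)$, and the arc stays saturated.

**Theorem 6.** *For every instance of (1) and every feasible starting point, the following hold.*

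*(i) Contraction. Each main iteration satisfies*

$$\Gamma(x^+)\le\Big(1-\frac1{252\,\kappa c}\Big)\Gamma(x),\tag{9}$$

*where $c$ is the number of critical edges with respect to any minimizer.*

*(ii) Exact termination. The algorithm stops at a minimizer $x^\infty$ after*

$$O\big(1+\kappa\nu\log(\kappa m)\big)$$

*forest solves. Here $\nu\le m$ is the number of edges that, in some basic iterate, are active with a value different from $x^\infty_e$.*

*Proof.* (i) Take the route of Theorem 3. Since no arc is steep, $\delta\le4\kappa mn^2\eta$. Since $\tau\le n\delta$, Lemma 1 gives

$$n\delta^2\ge\frac{\Gamma}{14m}\ge\frac{\eta^2}{56\kappa m}.$$

So the set (8) contains some $\delta'\in(\delta/2,\delta]$. Halving the gathering and distributing flows shows that $(a,b,\delta',\tau/2)$ is a route. Its value is at least $\Gamma/(56c)$, and Lemma 4 gives (9).

(ii) Let $x^k$ be the basic iterates and $\Gamma_k=\Gamma(x^k)$. There are at most $m$ screening iterations, and they do not increase $\Gamma$. By (9) with $c\le m$, each main iteration multiplies $\sqrt\Gamma$ by at most $1-1/(504\kappa m)$. Summing the bound of Lemma 5, we see that the iterates end at, or converge to, a minimizer $x^\infty$ with

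$$\|x^k-x^\infty\|_\infty\le R_2\sqrt{\Gamma_k},\qquad R_2=1515\,\kappa m^2\sqrt n.\tag{10}$$

We now apply (i) again, using this one minimizer in all iterations. For each of the $\nu$ edges in the statement, list the two numbers $\omega_e\pm x_e^\infty$. If $e$ is critical at $x^k$, then $x_e^k=\pm\omega_e$. By (5) and (10), one of the two numbers of $e$ lies in

$$\big(\sqrt{\Gamma_k}/R_1,\ R_2\sqrt{\Gamma_k}\,\big].$$

For $j\in\mathbb Z$, let *stage* $j$ consist of the main iterations that start with $2^{j-1}<\Gamma_k\le2^j$. Let $N_j$ count the listed numbers, with multiplicity, in the interval $(2^{(j-1)/2}/R_1,\ 2^{j/2}R_2]$.

Every iteration of stage $j$ has $1\le c\le N_j$. The stage is therefore empty if $N_j=0$. Otherwise, by (9), its length is at most

$$1+252\kappa N_j\ln2\le176\,\kappa N_j .$$

Each listed number belongs to at most $2\log_2(R_1R_2)+2$ of the intervals. Hence $\sum_jN_j=O(\nu\log(\kappa m))$, and there are $O(\kappa\nu\log(\kappa m))$ main iterations. In particular, the algorithm stops.

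At most $\nu$ screening iterations involve a solve. Every iteration uses at most two solves, and the initialization uses one. ∎

The rate (9) holds from the first main iteration on. If only a few active edges are wrong, it is fast regardless of the size of the graph.

The proof uses nothing about the point $y$ of a main iteration beyond its feasibility and its objective value. One may therefore run any number of reconditioned PG, FISTA or PDHG steps from $y$ on the unfrozen edges, and keep the result if it is better. Theorem 6 still bounds the number of iterations of the enclosing algorithm.

## 4 Implementation

### 4.1 Constructing the forest

Fix $\delta$ in (8). On each plateau we have

$$\mu_{i\to j}=\min\Big\{r_{ij},\ \delta+\sum_{k\ne j}\mu_{k\to i}\Big\},\qquad M^-(a,\delta)=\delta+\sum_k\mu_{k\to a},$$

where the sums run over tree neighbours. Two passes compute all these values in $O(n)$ operations. Reversing the arcs gives $M^+$.

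The best $\tau$ is one of the $O(m)$ numbers $M^-(a,\delta)$, $M^+(b,\delta)$ and $r_{ij}$. To test a candidate $\tau$, go through the vertices $a$ with $M^-(a,\delta)\ge\tau$ in order of decreasing $u_a$. From each, search the unvisited vertices along arcs with $r_{ij}\ge\tau$, and label them with $a$. Each vertex reached then carries a highest eligible vertex that can reach it.

A route exists exactly when some $b$ with $M^+(b,\delta)\ge\tau$ has a label $a$ with $u_a-u_b\ge\delta$. After sorting, a test costs $O(m)$. Bisection on $\tau$ for each $\delta$ finds the best route in $O(m\log m\log(\kappa m))$ operations.

### 4.2 Rerouting

The flow $g$ of Lemma 4 is read off from the messages. The difference $g-z$ is the unique flow on $F$ with divergence $Bg$, so $z$ is also found in linear time.

With dynamic trees [18], a flow is made acyclic in $O(m\log m)$ operations, which is step 1 of $\operatorname{Stab}$. For step 2, insert the inactive edges one at a time into a dynamic forest. When an edge closes a cycle, a path sum gives the slope of $\phi$ and a path minimum gives the length of the push. The edges that become active are removed. Each edge is inserted and removed at most once, so this also costs $O(m\log m)$.

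### 4.3 Discussion on complexity

Apart from its forest solves and one evaluation of $\nabla G^*$, an iteration takes near-linear time. Combining Theorem 6 with the tree solver of [3] gives the following.

**Corollary 7.** *For the fused Lasso with arbitrary real data and positive weights, the algorithm returns exact primal and dual solutions after $O(m\log m)$ forest solves and $O(m^2\log^3m)$ arithmetic operations and comparisons.*

On graphs with $m=O(n)$, such as image grids, this is within logarithmic factors of the bound for parametric max-flow.

## 5 Applications

### 5.1 Identification complexity of the fused Lasso

We show that no choice of forests can save more than the logarithm. Let $G(u)=\frac12\|u-f\|^2$ and $\omega\equiv1$, so that $p=x$ and $u(p)=f-Bp$.

Fix an integer $\bar t\ge1$. A *forest method with parameter $\bar t$* chooses, at iteration $k$:

- any number of edge-disjoint forests $F_l$, with parameters $t_l\in(0,\bar t\,]$;
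- an affine combination $\bar u$ of $u(p^0),\dots,u(p^k)$;
- a point $y$ that is an affine combination of $p^0,\dots,p^k$, or a feasible rerouting of one.

It then sets $p^{k+1}=y+\sum_ld_l$, where $d_l$ solves

$$\min\Big\{-\langle\bar u,Bd\rangle+\frac{t_l}2\|Bd\|^2\ :\ \operatorname{supp}d\subseteq F_l,\ \ |y_e+d_e|\le1\text{ for }e\in F_l\Big\}.\tag{11}$$

All choices may depend on the whole instance and on its solution.

This class contains PG and FISTA with variable forest metrics and step sizes at least $1/\bar t$. It contains PDHG as in [1], with such dual step sizes and started at $u^0=u(p^0)$, because its primal update is a convex combination of $u^k$ and $u(p^k)$. Our algorithm belongs to the class with $\bar t=1$, each forest solve counting as one iteration.

**Theorem 8.** *For all integers $\bar t,N\ge1$, there are an unweighted planar graph with $m=4\bar tN$ edges, data $f$ and a feasible $p^0$ with the following properties. The dual solution $p^*$ is unique and strictly complementary, and every forest method with parameter $\bar t$ satisfies*

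$$\mathcal A(p^k)\ne\mathcal A(p^*)\qquad\text{for all }k<m/(4\bar t).$$

*For $\bar t=1$, the graph is a subgraph of the square grid.*

*Proof.* (i) *The instance.* Put $w=2\bar t$ and take hubs $h_0,\dots,h_N$. Block $j$ consists of $w$ paths $h_{j-1}\to a_{j,r}\to h_j$, for $r=1,\dots,w$. We call the first edge of such a path an *inlet* and the second an *outlet*. For $\bar t=1$, this is a diagonal chain of unit squares.

Put $s_j=(10\bar t)^{-j}$ and $\alpha_{N+1}=0$. For $j=N,\dots,1$, define

$$\beta_j=\alpha_{j+1}+\frac{s_j+s_{j+1}}w,\qquad\alpha_j=\beta_j+2s_j.$$

If $\alpha_{j+1}\le3s_{j+1}$, then

$$\bar t\beta_j+s_{j+1}\le\big(3\bar t+\tfrac32\big)s_{j+1}+\tfrac12s_j\le s_j,\tag{12}$$

and so $\alpha_j\le3s_j$. By induction, (12) holds for all $j$, and $0<\beta_j<\alpha_j<1$. On block $j$, define:

| | inlets | outlets |
|---|---|---|
| $p^0$ | $-1$ | $1-\beta_j$ |
| $p^*$ | $-1+\alpha_j$ | $1$ |

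Let $u^*(a_{j,r})=s_j$ and $u^*(h_j)=s_{j+1}$, and set $f=u^*+Bp^*$. Then $\nabla u^*$ is zero on inlets and positive on outlets. So $p^*$ is optimal and strictly complementary. It is unique, because the outlets are forced and the inlets form a forest.

From $u(p^0)=u^*+B(p^*-p^0)$ we obtain

$$u(p^0)=-s_j\quad\text{at }a_{j,1},\dots,a_{j,w}\text{ and }h_j,\qquad1\le j\le N.\tag{13}$$

(ii) *One block per iteration.* Suppose that $p^0,\dots,p^k$ agree on the blocks $j,\dots,N$, where $j<N$. We claim that $p^{k+1}$ agrees with them on the blocks $j+1,\dots,N$.

Affine combinations preserve the agreement. So does a feasible rerouting. Indeed, its restriction to one of these blocks is a circulation whose inlet values are nonnegative and sum to zero, so it vanishes there. Hence $y=p^0$ on the blocks $j,\dots,N$, and $\bar u$ is given by (13) for all indices from $j$ on.

Fix one of the forests $F$, with parameter $t$. Let $d$ solve (11) with $F$ restricted to the blocks $1,\dots,j$, and put $v=\bar u-tBd$. We show that

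$$v(h_j)\le-s_{j+1}.\tag{14}$$

This is clear if $v(h_j)\le-s_j$. Otherwise, consider an outlet $(a_{j,r},h_j)$ with $d_e>0$. Its flow can be decreased, so optimality gives

$$v(a_{j,r})\ge v(h_j)>-s_j=\bar u(a_{j,r}).$$

Thus $d$ has positive net inflow at $a_{j,r}$, and the inlet of $a_{j,r}$ also lies in $F$. A forest contains at most one complete path of the block. So at most one outlet of the block has $d_e>0$, and it has $d_e\le\beta_j$. Therefore $v(h_j)\le-s_j+\bar t\beta_j$, and (14) follows from (12).

Now extend $d$ by zero to the later blocks. There $v$ is equal at both ends of every outlet. Every inlet is at its lower bound, and by (13) and (14) the value of $v$ at its tail is at most that at its head. So $d$ satisfies the optimality conditions of (11) on all of $F$. That problem is strictly convex, which proves the claim.

(iii) *Conclusion.* By induction, $p^k=p^0$ on block $N$ for all $k<N$. On this block the active edges of $p^0$ are the inlets, while those of $p^*$ are the outlets. ∎

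Hence the best worst-case identification time of forest methods with bounded $\bar t$ lies between $\Omega(m)$ and $O(m\log m)$.

### 5.2 Nonnegative least squares on networks

The proof of Theorem 6 does not use the symmetry of the intervals $[-\omega_e,\omega_e]$. It applies to any closed intervals of positive length that each have a finite endpoint. Three points need checking.

- The minimizers of $J$ and the maximizer $\hat d$ exist, because the image of the box under $B$ is a closed polyhedron on which the objectives are strongly convex or concave.
- The pushes in $\operatorname{Stab}$ are finite. Each cycle contains an edge of $\mathcal A(x)$, so a direction that does not increase $\phi$ moves such an edge toward a finite endpoint. In the initialization we choose a direction toward a finite endpoint.
- In the count, we list the distances from $x_e^\infty$ to the finite endpoints only.

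In particular, $\min_{x\ge0}\|f-Bx\|^2$, the dual of isotonic regression on a directed graph, is solved exactly with $O(m\log m)$ forest solves. This is the network case of [9, Theorem 4.1], where the bound is $O(m^2n^2\|\nabla\|^2\log m)$ least-squares solves.

## 6 Discussion and conclusion

Adaptive forests bound the time to identification by a near-linear function of the graph size alone, and this is optimal up to a logarithm. The progress of a step is governed by the number of edges misidentified at the current scale, and these numbers have a small sum over all scales.

Our rule differs from the greedy heuristic of [1]: it uses the primal iterate, reroutes, and takes undamped steps. We prove no upper bound for the unmodified heuristic, although it can be run inside our algorithm. For general $G$, we count exact forest solves without claiming that they are cheap. We have not tested the method numerically.

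The lower bound uses sparse graphs, a prescribed starting point and step sizes bounded from below. It remains open whether dense graphs can also force $\Omega(m)$ solves, and whether the logarithm can be removed.

## Supplementary Material

*Proof of Lemma 1.* Push $\eta/(2\kappa)$ along an arc attaining $\eta=\eta(x)$. This is feasible, and by (2) it lowers $J$ by at least $\eta^2/(4\kappa)$. Hence $\eta\le2\sqrt{\kappa\Gamma(x)}$.

By dropping cycles, choose a minimizer $x^*$ such that $d=x^*-x$ decomposes into paths only. Put $u^*=u(x^*)$ and $E=\|u-u^*\|$. By (3), $u^*$ is the same for all minimizers. We have $u-u^*=HBd$ for an averaged Hessian $H$ with $I\preceq H\preceq\kappa I$. Thus

$$\|Bd\|\le E,\qquad E^2/\kappa\le\langle u-u^*,Bd\rangle .$$

Orient each edge in the support of $d$ along $d$. The last inner product is then the sum of the terms

$$d_e\big[(u_i-u_j)-(u_i^*-u_j^*)\big],\qquad e=(i,j),\ d_e>0 .$$

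The reverse arc has positive residual capacity at $x^*$, so $u_i^*\ge u_j^*$. There are two cases.

- If $u_i-u_j\le\eta$, then by (4) the term is at most $\eta d_e\le\eta\sqrt n\,E/2$.
- Otherwise $d_e\le r_{ij}\le\eta$, and the term is at most $\sqrt2\,\eta E$.

In both cases the term is at most $n\eta E$, and so $E\le\kappa mn\eta$.

For a steep arc, it follows that $u_i^*-u_j^*\ge u_i-u_j-\sqrt2E>0$. The arc is therefore saturated in every minimizer.

Finally, a steep arc has $r_{ij}\le\eta$. Pushing up to $r_{ij}$ along it lowers $u_i-u_j$ by at most $2\kappa\eta$, so this difference stays positive. Hence $J$ decreases all the way to saturation, and the solve on that edge saturates the arc. ∎
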